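# Solving Binary Majority-Closed Constraint Networks in Time Quadratic in the Domain Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Path-consistency and its directional variant DPC\* make search backtrack-free on binary constraint networks that are closed under a majority operation. To our knowledge, all published time bounds for this class are at least cubic in the domain size $d$, unless fast matrix multiplication is used. This paper shows that quadratic time suffices, even when the majority operation is unknown. We prove that two relations closed under a common majority operation can be composed in $O(d^2)$ time. As a result, a majority-closed network with $n$ variables and a given ordering of induced width $w$ can be made backtrack-free in deterministic time $O(nw^2d^2)$.

We then compute the minimal network of any majority-closed network with $e$ constraints in expected time $O(ned^2\log^2 d)$. Under the combinatorial Boolean matrix multiplication conjecture, no combinatorial algorithm improves either bound by a polynomial factor. A single solution can be found in expected time $O(ewd^2\log n\log^2 d)$. For median-closed networks, which include connected row-convex and tree-preserving networks, this drops to $O(ed^2\log^2 d)$, and the underlying orders or trees need not be known.

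## 1 Introduction

A constraint network describes a problem by variables, their domains, and relations that list the compatible combinations of values [17]. Since deciding whether a network has a solution is NP-complete, much of the theory looks for classes in which local inference removes the need to backtrack. For path-consistency (PC) the answer is known: strong PC ensures global consistency over a binary constraint language exactly when the language is closed under a *majority* operation [12, 13]. On such networks PC computes the *minimal network*, which retains precisely the values and pairs of values that occur in solutions.

The obstacle to using this result is its cost. Suppose there are $n$ variables, $e$ constraints, and at most $d$ values per domain. Enforcing PC takes $O(n^3d^3)$ time [2, 16]. Singleton arc-consistency also decides majority-closed networks [5], and takes $O(ned^3)$ time [1]. Building on directional PC [7], Kong, Li and Sioutis [15] showed that a single pass of variable elimination is enough. Along an ordering of induced width $w$, their algorithm DPC\* performs $O(nw^2)$ compositions of relations, and so takes $O(nw^2d^3)$ time with the usual Boolean matrix product. (They quote $O(d)$ for one composition, which cannot hold for relations given as $d\times d$ matrices.)

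Better bounds are known for connected row-convex (CRC) constraints, where each row is stored as an interval in a given order of the domain. PC then takes $O(n^3d^2)$ time [8], and variable elimination takes $O(nw^2d+ed^2)$ time [21]. General majority-closed relations have no such short description (Example 1). This leads to the question studied here: *what is the true cost of making a majority-closed network backtrack-free?*

We show that the cubic dependence on $d$ can be removed for the whole class. Throughout, the input is a binary network over finite domains, given by Boolean matrices and promised to be majority-closed. The majority operation is never given or computed. Our randomized algorithms always answer correctly, and only their running time is random.

We start from the Helly property, which [15] ties to the correctness of variable elimination. It turns out to make elimination fast as well. All intersecting pairs in a Helly family of $m$ sets on $d$ points can be found in $O(m^2+md)$ time. Hence DPC\* can be run in deterministic time $O(nw^2d^2)$, and the minimal network can be computed in deterministic time $O(n^2wd^2)$ (Theorem 3). In particular, the $O(n^3d^2)$ bound for PC on CRC networks holds for every majority-closed network.

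Elimination adds constraints, so these bounds gain nothing from sparsity when $w$ is large. We therefore give a data structure with which arc-consistency is propagated from an assignment at an expected cost of $O(d\log^2 d)$ per constraint, after a one-time cost of $O(d^2\log d)$. This is less than the size of the constraint. With it we obtain three further results.

- The minimal network can be computed in expected time $O(ned^2\log^2 d)$ (Theorem 6).
- Given an ordering of induced width $w$, a solution can be found, or inconsistency detected, in expected time $O(ewd^2\log n\log^2 d)$ (Theorem 5).
- If the majority operation is a median, as it is for CRC and tree-preserving constraints [13, 14], solving takes expected time $O(ed^2\log^2 d)$ on any constraint graph (Theorem 7).

Finally, a polynomial improvement on $ned^2$ for the minimal network, or on $nw^2d^2$ for the backtrack-free form, would give a truly subcubic algorithm for Boolean matrix multiplication (Theorem 8). Under the usual conjecture, these two bounds are thus essentially optimal among combinatorial algorithms. The lower bounds do not apply to finding one solution, and we do not obtain near-linear time for that task on all majority-closed networks.

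Several ingredients come from earlier work. Locating a point guaranteed by the Helly property by maximizing a count is used by Ducoffe and Dragan [10], and in [9], to compute eccentricities in Helly graphs. Our data structure uses smaller-half partition refinement [18]. The correctness arguments of Section 6 adapt ideas of Dalmau and Krokhin [6] and of Chen, Dalmau and Grußien [5]. Section 7 implements the look-ahead method of Chen and Dalmau [4], with trials interleaved as in the 2-SAT algorithm of Even, Itai and Shamir [11].

Section 2 fixes notation. Section 3 gives the composition algorithm, and Section 4 applies it to variable elimination. Section 5 develops the data structure, which Sections 6 and 7 apply to majority-closed and median-closed networks. Section 8 proves the lower bounds, and Section 9 concludes.

## 2 Preliminaries

This section collects the definitions and known facts that we need.

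**Definition 1.** A *binary constraint network* (BCN) $\mathcal N$ consists of variables $V=\{v_1,\dots,v_n\}$, finite domains $D_1,\dots,D_n$, and constraints $R_{ij}\subseteq D_i\times D_j$ on some pairs $i\ne j$, with $R_{ji}=R_{ij}^{-1}$. A *partial solution* on $U\subseteq V$ assigns values to $U$ and satisfies all constraints within $U$. A *solution* is a partial solution on $V$.

We often identify $v_i$ with $i$. We write $e$ for the number of constrained pairs and $d\ge2$ for a bound on the domain sizes. Components can be treated separately, so we assume that the constraint graph is connected and $n\ge2$. Running times refer to the word RAM. For a relation $R$, the image of a set $A$ is $R(A)$, and $R(a)=R(\{a\})$.

Two BCNs are *equivalent* if they have the same solutions. The *minimal network* has as its domains $M_i$ and constraints $M_{ij}$ the projections of the solution set onto single variables and pairs of variables. A BCN is *decomposable* relative to $(v_1,\dots,v_n)$ if every partial solution on a prefix of this ordering extends to a solution. Search along the ordering is then backtrack-free.

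**Definition 2.** A *majority operation* on a set $X$ is a map $\varphi:X^3\to X$ with $\varphi(a,a,b)=\varphi(a,b,a)=\varphi(b,a,a)=a$. Given such an operation on each domain, a set or relation is *closed* if applying the operations coordinatewise to any three of its members yields a member. A BCN is *majority-closed* if operations $\varphi_i$ on the $D_i$ can be chosen so that every constraint is closed.

Intersections, products, projections and compositions of closed relations are closed. So are the image of a closed set under a closed relation and the set of solutions of a majority-closed BCN. A closed set inherits the majority operation.

**Example 1.** Let $X=\{*,1,\dots,d-1\}$, and let $\varphi$ return $*$ on three distinct arguments. Every $R\subseteq X^2$ that contains all pairs involving $*$ is closed. Indeed, suppose three pairs yield $(a,b)$ with $a,b\neq *$. Two of them begin with $a$ and two end with $b$, so one of them is $(a,b)$. Thus a single majority operation can have $2^{(d-1)^2}$ or more closed relations.

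**Definition 3.** Let $\varphi$ be a majority operation on $X$. A set $A\subseteq X$ is *convex* in $X$ if $\varphi(a,b,c)\in A$ whenever at least two of $a,b,c\in X$ lie in $A$. A finite family of sets is *Helly* if every nonempty subfamily of nonempty, pairwise intersecting sets has a common element.

Convex sets are also called absorbing. The next lemma is standard.

**Lemma 1.** *Let $X$ and $Y$ be finite sets with majority operations.*

1. *Singletons, $X$ itself, and intersections of convex sets are convex in $X$.*
2. *The convex subsets of $X$ form a Helly family.*
3. *If $R\subseteq X\times Y$ is closed, $R(X)=Y$, and $A$ is convex in $X$, then $R(A)$ is convex in $Y$.*

*Proof.* Part 1 is immediate. For part 2, use induction on the number $k\ge3$ of sets. For $r=1,2,3$, choose $x_r$ in all the sets except possibly the $r$-th. Each set contains at least two of these points, and hence contains $\varphi(x_1,x_2,x_3)$.

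For part 3, take $b_1,b_2,b_3\in Y$, two of them in $R(A)$. Choose $(a_r,b_r)\in R$ with the corresponding two $a_r$ in $A$. The majority of these pairs lies in $R$, and its first entry lies in $A$. ∎

## 3 Composition and the Helly Property

This section shows that closed relations can be composed in quadratic time. The idea is that one point of a set $A$ determines which members of a whole group of sets meet $A$, provided that the group has a common element.

**Lemma 2.** *Let $\mathcal G$ be a subfamily of a Helly family $\mathcal H$, and suppose that the members of $\mathcal G$ have a common element. Let $c(x)$ be the number of members of $\mathcal G$ containing $x$. Let $A\in\mathcal H$ be nonempty, and let $g$ maximize $c$ over $A$. Then a set $B\in\mathcal G$ meets $A$ if and only if $g\in B$.*

*Proof.* Let $\mathcal G'$ consist of the members of $\mathcal G$ that meet $A$. The sets in $\mathcal G'\cup\{A\}$ intersect pairwise, so some point of $A$ lies in all of them. Hence $c(g)\ge|\mathcal G'|$. Every member of $\mathcal G$ containing $g$ belongs to $\mathcal G'$, so these members are exactly $\mathcal G'$. ∎

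Families may contain repeated sets, which are counted with multiplicity. Finding $g$ for every $A$ requires a scan of all the sets. Algorithm 1 pays for this scan by choosing the largest available group.

```
Algorithm 1: Intersections
Input:  a Helly family of m subsets of a set of d points.
Output: for each pair of members, whether they intersect.

1  F ← the nonempty members (empty members meet nothing)
2  while F ≠ ∅:
3      u ← a point lying in the most members of F
4      G ← the members of F that contain u
5      for each point x:  c(x) ← number of members of G containing x
6      for each A in F:
7          g ← a point of A that maximizes c
8          for each B in G:  report that A meets B iff g ∈ B
9      F ← F \ G
```

**Theorem 1.** *Given the incidence matrix of a Helly family of $m$ sets on $d$ points, Algorithm 1 finds all intersecting pairs in $O(m^2+md)$ time.*

*Proof.* Each pair of nonempty sets is reported in the round in which the first of them leaves $F$. The report is correct by Lemma 2.

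In $O(md)$ time, store each set as a list and compute the number $\deg(x)$ of members of $F$ containing each point $x$. These numbers are updated in Line 9 by subtracting $c$. In one round, Lines 3–5, 8 and 9 take $O((m+d)|G|)$ time. The scans in Line 7 have total length
$$\sum_{A\in F}|A|=\sum_x\deg(x)\le d\cdot\deg(u)=d\,|G|.$$
The groups $G$ of different rounds are disjoint, so the total time is $O((m+d)m)$. ∎

**Corollary 1.** *Let $X,Y,Z$ have at most $d$ elements each and carry majority operations, which need not be known. If $R\subseteq X\times Y$ and $S\subseteq Y\times Z$ are closed, then $R\circ S$ can be computed in $O(d^2)$ time.*

*Proof.* Restrict both relations to the closed set $Y'=R(X)\cap S^{-1}(Z)$. This does not change their composition. By Lemma 1, the at most $2d$ sets $R(a)$ and $S^{-1}(c)$ are now convex in $Y'$, so they form a Helly family. Since $(a,c)\in R\circ S$ if and only if $R(a)$ meets $S^{-1}(c)$, Theorem 1 applies. ∎

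## 4 Variable Elimination in Quadratic Time

This section applies Corollary 1 to DPC\* and adds a second pass that produces the minimal network.

Fix an ordering $(v_1,\dots,v_n)$. For $k=n,\dots,1$, let $P_k$ be the set of neighbours $i<k$ of $k$ in the current graph, and join all pairs in $P_k$. The *induced width* of the ordering is $w=\max_k|P_k|$. The graph on the remaining variables stays connected, so $P_k\ne\varnothing$ for $k\ge2$.

DPC\* processes $k=n,\dots,1$ as follows. Relations are restricted to the current domains, and a missing constraint is read as universal.

- If $P_k=\{i\}$, it sets $D_i\leftarrow D_i\cap R_{ki}(D_k)$.
- Otherwise, it sets $D_k\leftarrow D_k\cap R_{ik}(D_i)$ for all $i\in P_k$, and then $R_{ij}\leftarrow R_{ij}\cap(R_{ik}\circ R_{kj})$ for all distinct $i,j\in P_k$.

It reports inconsistency if a domain or relation becomes empty.

**Theorem 2 (Kong, Li and Sioutis [15]).** *For a majority-closed BCN and any ordering, DPC\* reports inconsistency if and only if there is no solution. Otherwise, it returns an equivalent BCN that is decomposable relative to the ordering.*

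The second pass below is modelled on the shortest-path algorithm of Planken, de Weerdt and van der Krogt [19].

**Theorem 3.** *Let $\mathcal N$ be a majority-closed BCN with a given ordering of induced width $w$. In deterministic time $O(nw^2d^2)$, one can detect inconsistency or compute an equivalent BCN that is decomposable relative to the ordering. The minimal network can be computed in deterministic time $O(n^2wd^2)$.*

*Proof.* All domains and relations produced by DPC\* are closed. Each of its $O(nw^2)$ updates therefore takes $O(d^2)$ time by Corollary 1. With Theorem 2, this proves the first statement.

Now assume that $\mathcal N$ is consistent, and let $D_k$ and $R_{jk}\subseteq D_j\times D_k$ refer to the output. Decomposability gives $M_1=D_1$. Write $M_{ii}$ for the identity relation on $M_i$. For $k=2,\dots,n$ and each $i<k$, compute
$$Q_i=\bigcap_{j\in P_k}M_{ij}\circ R_{jk}.$$
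We claim that
$$M_k=\bigcap_{j\in P_k}Q_j(M_j),\qquad M_{ik}=Q_i\cap(M_i\times M_k).$$
Both inclusions from left to right are clear.

For the converses, let $\Sigma$ be the set of partial solutions on $v_1,\dots,v_{k-1}$, with the coordinatewise majority operation. For $j\in P_k$, $b\in D_k$ and $a\in M_i$, put
$$S_j(b)=\{\sigma\in\Sigma:(\sigma_j,b)\in R_{jk}\},\qquad T_i(a)=\{\sigma\in\Sigma:\sigma_i=a\}.$$
The set $T_i(a)$ is convex in $\Sigma$. So is $S_j(b)$, by Lemma 1(3), because every member of $\Sigma$ extends to $v_k$. By decomposability, $M_{ij}$ is a projection of $\Sigma$. Hence $(a,b)\in Q_i$ if and only if $T_i(a)$ meets every $S_j(b)$.

Suppose $b\in Q_j(M_j)$ for every $j\in P_k$. For each such $j$, choose $a$ with $(a,b)\in Q_j$. Then $(a,b)\in R_{jk}$, so $T_j(a)\subseteq S_j(b)$. It follows that $S_j(b)$ meets every $S_{j'}(b)$. By the Helly property, these sets share some $\sigma$. Then $(\sigma,b)$ is a partial solution and extends to a solution, so $b\in M_k$. If also $(a,b)\in Q_i$, we may add $T_i(a)$ to the pairwise intersecting family, and obtain $(a,b)\in M_{ik}$. This proves the claim.

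The pass uses at most $n^2w$ compositions of closed relations, each taking $O(d^2)$ time. ∎

## 5 Maintaining Arc-Consistency on Convex Sets

This section gives an online counterpart of Corollary 1 and uses it to propagate assignments.

### 5.1 The Support Structure

Fix a closed relation $R\subseteq X\times Y$ with $|X|,|Y|\le d$, $R(X)=Y$ and $R^{-1}(Y)=X$. A *support structure* for $R$ holds a stack of nonempty convex subsets of $X$. Initially the stack contains only $X$. With $A$ on top, two operations are allowed.

- Shrink$(\Delta)$ requires that $\varnothing\ne\Delta\subsetneq A$ and that $A'=A\setminus\Delta$ is convex. It pushes $A'$ and returns $R(A)\setminus R(A')$ in sorted order.
- Undo pops the top set, provided that it is not $X$.

The *weight* of a Shrink is
$$\left\lceil d\,|\Delta|/|A|\right\rceil+|R(A)\setminus R(A')|.$$
It lies between $|\Delta|$ and $2d$. We have $|\Delta|/|A|\le\sum_{k=|A'|+1}^{|A|}1/k$, and the sets returned along a decreasing chain are disjoint. Therefore:

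> (W) The Shrink operations that built the current stack have total weight $O(d\log d)$.

**Theorem 4.** *There is a randomized support structure that does not use the majority operations and always answers correctly. Any sequence of operations of total weight $W$, chosen independently of the random choices, takes expected time $O((d^2+W)\log d)$, including initialization.*

*Proof.* Number the elements of $X$ by $1,\dots,|X|$ uniformly at random, and identify them with their numbers. For every fixed nonempty $S\subseteq X$,
$$\mathbb E[\min S]=\frac{|X|+1}{|S|+1}.\tag{1}$$

For $y\in Y$, let $B_y=R^{-1}(y)$. These sets are nonempty and convex, and $y\in R(A)$ if and only if $B_y$ meets $A$. For $u\in X$, put
$$G_u=\{y:\min B_y=u\},\qquad L_u=\{y:\min B_y\ge u\}.$$
Let $A$ be the top set and $u=\min A$. We keep bit vectors for $A$ and $R(A)$. The set $Y$ is partitioned into the groups $G_v$ with $v<u$ and the set $L_u$, which we treat differently.

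*The groups $G_v$ with $v<u$.* At initialization, order each $G_v$. Tabulate the number $c_v(x,i)$ of its first $i$ members $y$ that satisfy $x\in B_y$. This takes $O(d^2)$ time in all, since the groups are disjoint. Put $c_v(x)=c_v(x,|G_v|)$.

For each $v<u$, keep the elements of $A$ in a doubly linked list, sorted by decreasing $c_v$. All sets $B_y$ with $y\in G_v$ contain $v$. By Lemma 2, such a $y$ lies in $R(A)$ if and only if $B_y$ contains the head of the list.

Consider a Shrink with $u\notin\Delta$. Unlink $\Delta$ from the lists in $O(u|\Delta|)$ time. Suppose the head of list $v$ changes from $g$ to $g'$. Since $R(A')\subseteq R(A)$, every $B_y$ in this group that contains $g'$ also contains $g$. Thus $c_v(g,i)-c_v(g',i)$ is nondecreasing in $i$, and it increases exactly at the members of $G_v$ that must be returned. Binary search finds each of them in $O(\log d)$ time.

*The set $L_u$.* For each $u$, we *record* some convex sets containing $u$, starting with $X$. A set $A$ is recorded for $\min A$ when it is pushed. Undo never removes a record.

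The sets recorded for $u$ partition $X$ into *cells*, two elements sharing a cell when they belong to the same recorded sets. Only this partition is stored. Each $y\in L_u$ is attached to a cell $K_y$ and stores the number $|B_y\cap K_y|$. Each cell has doubly linked lists of its elements and of the $y$ attached to it. We maintain the invariant
$$B_y\cap K_y\ne\varnothing,\quad\text{and }K_y\subseteq S\text{ for every recorded set }S\text{ that meets }B_y.\tag{2}$$
For a recorded set $S$, it follows that $y\in R(S)$ if and only if $K_y\subseteq S$. Initially there is one cell for each $u$, and the setup takes $O(d^2)$ time in all.

To record a convex set $A'\ni u$, split every cell $K$ that meets both $A'$ and its complement into $K^+=K\cap A'$ and $K^-=K\setminus A'$. Each $y$ attached to $K$ goes to $K^+$ if $B_y$ meets $K^+$, and to $K^-$ otherwise.

This preserves the first half of (2). For the second half, suppose $B_y$ meets $A'$. Consider $B_y$, $A'$, and the previously recorded sets that meet $B_y$. They intersect pairwise, because all of them except possibly $B_y$ contain $u$. Let $x$ be a common element. Since $x\in B_y$, it lies in exactly those previously recorded sets that meet $B_y$. By (2), the same holds for the elements of $B_y\cap K_y$, so $x$ lies in the old cell $K_y$. Hence $B_y$ meets $K_y\cap A'$, and after the update $y$ is attached to a cell inside $A'$.

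To carry out a split, let the larger part inherit the storage of $K$. Scan all pairs $(x,y)\in R$ with $x$ in the smaller part and $y\in L_u$. For each $y$ attached to $K$ that is encountered, this counts the elements of $B_y$ in the smaller part. Subtraction gives the count in the larger part, so $y$ can be placed correctly. The $y$ not encountered stay with the larger part. To support the scans, store each $R(x)$ once, sorted by decreasing $\min B_y$, so that $R(x)\cap L_u$ is a prefix.

For fixed $u$, each element is in the smaller part at most $\log_2d$ times. Each $y$ belongs to exactly $\min B_y$ of the sets $L_u$. So all splits, over the whole life of the structure, cost
$$O\Big(\Big(d^2+\sum_y|B_y|\min B_y\Big)\log d\Big).$$
By (1), this has expectation $O(d^2\log d)$. We leave this cost out of the accounting below.

Consider again a Shrink with $u\notin\Delta$. As $A$ is already recorded for $u$, only cells meeting $\Delta$ can split. Grouping $\Delta$ by cell identifies these cells and their parts $K^-$. When $K^+$ is the smaller part, it is listed in time $O(|K|)=O(|K^-|)$. After the splits, $\Delta$ is a union of cells, and the members of $L_u$ to be returned are those attached to these cells. This takes time linear in $|\Delta|$ and the output.

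*A Shrink with $u\in\Delta$.* Let $u'=\min A'$. Record $A'$ for $u'$, finding the cells to split in $O(d)$ time. Save the old sorted lists on the stack, and build new ones for all $v<u'$ in $O(u'|A'|\log d)$ time. Each $y$ can now be tested for membership in $R(A')$ in constant time, so the answer is found in $O(d)$ further time.

*Expected cost.* Put $p=|\Delta|/|A|$, and let $I$ be the indicator of the event $u\in\Delta$. Apart from $O(\log d)$ per returned value, a Shrink costs
$$O\big(u|\Delta|+I\cdot(d+u'|A'|\log d)\big).$$
We have $\mathbb E[I]=p$, and (1) gives $\mathbb E[u|\Delta|]=O(pd)$. Which element of $A$ receives the least number is independent of that number, so $\mathbb E[Iu]=p\,\mathbb E[u]$. Also, $u'=u$ when $I=0$. Therefore
$$\mathbb E[Iu']=\mathbb E[u'-u]+p\,\mathbb E[u]
=\frac{(|X|+1)|\Delta|}{(|A'|+1)(|A|+1)}+\frac{p(|X|+1)}{|A|+1}
\le\frac{2p(d+1)}{|A'|}.$$
The expected cost of a Shrink is thus $O(\log d)$ times its weight. An Undo restores the sorted lists and bit vectors at no more than the cost of the matching Shrink. ∎

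### 5.2 Probing

**Definition 4.** A *box* on $U\subseteq V$ is a family $A=(A_j)_{j\in U}$ with $A_j\subseteq D_j$. It is *closed* if each $A_j$ is closed. It is *arc-consistent* (AC) if each $A_j$ is nonempty and $A_k\subseteq R_{jk}(A_j)$ for both directions of every constraint within $U$.

Inclusion and intersection of boxes are componentwise. A union of AC boxes is AC. So if $A$ contains an AC box, it contains a largest one, written $\operatorname{ac}(A)$. It is obtained by repeating the step $A_k\leftarrow A_k\cap R_{jk}(A_j)$, and it is closed if $A$ is. The algorithm AC-4 [16] computes it, and maintains it under any further removals of values, in total time $O(d^2)$ per constraint.

Write $A[i\leftarrow a]$ for $A$ with $A_i$ replaced by $\{a\}$. A value $a\in A_i$ *passes in $A$* if $\operatorname{ac}(A[i\leftarrow a])$ exists. Testing this is a *probe*.

Let $E$ be a closed AC box, and restrict the constraints to $E$. A box $A\subseteq E$ is *convex in $E$* if each $A_j$ is convex in $E_j$. By Lemma 1, both assigning a value and the propagation step preserve convexity in $E$.

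We can therefore run probes inside $E$ with one support structure for each direction of each constraint. Each variable keeps a list of its pending removals. To process a variable $j$ with pending set $\Delta$, call Shrink$(\Delta)$ on the structure of each $R_{jk}$. Remove from $A_k$ the returned values that are still present, and add them to the pending list of $k$. Stop with failure as soon as a domain is empty, and with success when nothing is pending.

Every call is legal, because the current $A_j$ is nonempty and convex. The other work is proportional to the weight of the calls, plus $O(d)$ for the initial assignment. The answers do not depend on the random choices, so neither does the sequence of calls, and Theorem 4 applies.

**Corollary 2.** *Let $E$ be a closed AC box on $U$, let $e_U$ be the number of constraints within $U$, and let $i\in U$. The values $a\in E_i$ that pass in $E$, and their boxes $\operatorname{ac}(E[i\leftarrow a])$, can all be computed in expected time $O((e_U+|U|)\,d^2\log^2d)$.*

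*Proof.* Run the at most $d$ probes in turn, undoing each. By (W), each structure receives total weight $O(d^2\log d)$. Copying the results takes $O(|U|d^2)$ time. ∎

## 6 Directional Singleton Arc-Consistency

This section solves majority-closed networks by probing each variable once, without adding constraints. We begin with two properties of probes, of the kind used in [5, 6].

**Lemma 3.** *If $E$ is a closed AC box, then the values of $E_i$ that pass in $E$ form a closed set.*

*Proof.* Let $A,B,C\subseteq E$ be AC boxes whose $i$-th components are $\{a\},\{b\},\{c\}$. The sets $\varphi_j(A_j\times B_j\times C_j)$ form a box inside $E$. It is AC, since the majority of three supports is a support. Its $i$-th component is $\{\varphi_i(a,b,c)\}$. ∎

**Lemma 4.** *Let $E$ be a closed AC box, and let $A$ be an AC box that is convex in $E$. If $a\in A_i$ passes in $E$, then it passes in $A$.*

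*Proof.* Restrict the constraints to $E$. Start with $B=E[i\leftarrow a]$ and repeat the step $B_k\leftarrow B_k\cap R_{jk}(B_j)$ until $B$ is AC. We show that $B_j$ meets $A_j$ for all $j$ throughout. This holds initially.

In a step, consider the convex sets $A_k$, $B_k$ and $R_{jk}(B_j)$. The first two meet by induction. The first and third meet because $B_j$ meets $A_j$ and $A$ is AC. The last two meet because $a$ passes in $E$. By the Helly property, the new $B_k$ meets $A_k$.

At the end, take $x\in A_j\cap B_j$ and a constraint $R_{jk}$. The convex sets $R_{jk}(x)$, $A_k$ and $B_k$ intersect pairwise, so $x$ has a support in $A_k\cap B_k$. Thus $A\cap B$ is AC, and its $i$-th component is $\{a\}$. ∎

An *elimination tree* is a rooted tree on $V$ in which every constraint joins a variable to one of its ancestors. Its *height* $h$ is the largest number of variables on a path from the root to a leaf. We write $T_i$ for the subtree rooted at $i$.

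A path through all variables is an elimination tree of height $n$. An ordering of induced width $w$ gives one of height $O(w\log n)$ by a standard construction [3]. The sets $P_k\cup\{k\}$ form a tree decomposition, and one places a centroid bag on top and recurses. This takes $O(e+nw\log n)$ time.

```
Algorithm 2: Sweep
Input:  a majority-closed BCN and an elimination tree.
Output: a solution σ, or "Inconsistent".
        (Return "Inconsistent" if ac does not exist in Line 1 or 4.)

1  E ← ac(D_1, ..., D_n)
2  for each variable i, children before parents:
3      E_i ← the values of E_i that pass in the restriction of E to T_i
4      E ← ac(E)
5      E^i ← E                  (only its restriction to T_i is stored)
6  for each variable i, parents before children:
7      F ← the restriction of E^i to T_i, keeping only the values
           compatible with σ on the proper ancestors of i
8      σ_i ← any value in the i-th component of ac(F)
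```

By Lemma 3, $E$ is closed and AC at the start of every iteration of Lines 2–5. No value that occurs in a solution is ever removed from $E$.

Suppose that Lines 1–5 finish without failure. Let $\sigma$ give each proper ancestor $l$ of $i$ a value in $E^l_l$. We call $\sigma$ *viable at $i$* if the box $F$ of Line 7 contains an AC box on $T_i$.

**Lemma 5.** *If $\sigma$ is viable at $i$ and $a\in\operatorname{ac}(F)_i$, then $\sigma$ extended by $\sigma_i=a$ is viable at every child of $i$.*

*Proof.* Let $E^-$ be the box $E$ just before $i$ was processed in Line 3, and let $H$ be its restriction to $T_i$. Let $F^-$ consist of the values of $H$ that are compatible with $\sigma$.

Each proper ancestor $l$ was processed after $i$, so $\sigma_l\in E^-_l$. Since $E^-$ is closed and AC on all of $V$, Lemma 1 shows that $F^-$ is convex in $H$. As $F\subseteq F^-$, the box $A=\operatorname{ac}(F^-)$ exists. It is convex in $H$, and $a\in A_i$.

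The value $a$ survived Line 3, so it passes in $H$. By Lemma 4, there is an AC box $B\subseteq A$ with $B_i=\{a\}$. Its values are compatible with $\sigma$ and with $\sigma_i=a$. A child $c$ of $i$ was processed before $i$, so $E^-\subseteq E^c$. The restriction of $B$ to $T_c$ therefore witnesses viability at $c$. ∎

**Theorem 5.** *Given a majority-closed BCN and an elimination tree of height $h$, Algorithm 2 finds a solution or detects inconsistency in expected time $O(ehd^2\log^2d)$. Given instead an ordering of induced width $w$, the same can be done in expected time $O(ewd^2\log n\log^2d)$.*

*Proof.* Values of solutions are never removed, so a report of inconsistency is correct. Otherwise, the empty assignment is viable at the root. By Lemma 5, Line 8 always succeeds. Each chosen value is compatible with those of its ancestors, so $\sigma$ is a solution.

Lines 1 and 4 take $O(ed^2)$ time in total with AC-4. Let $e_i$ be the number of constraints with an endpoint in $T_i$. Then $|T_i|\le2e_i$. By Corollary 2, Line 3 takes expected time $O(e_id^2\log^2d)$. Lines 5, 7 and 8 take $O(e_id^2)$ time. A constraint is counted in $e_i$ only when $i$ lies on the path from its lower endpoint to the root, so $\sum_ie_i\le eh$. ∎

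A second sweep, in the opposite direction, makes all domains minimal.

**Theorem 6.** *The minimal network of a majority-closed BCN can be computed in expected time $O(ned^2\log^2d)$.*

*Proof.* Run Lines 1–5 on the path $v_1,\dots,v_n$ rooted at $v_1$, and assume that they do not fail. Then, for $k=1,\dots,n$, replace $E_k$ by its values that pass in the whole box $E$, and restore AC. The box $E$ stays closed and contains every solution.

We claim that $E_k=M_k$ after step $k$. Consider $E$ just before that step, with $E_i=M_i$ for $i<k$ by induction. Let $a\in E_k$ pass in $E$. The box $\operatorname{ac}(E[k\leftarrow a])$ is convex in $E$. All values of $v_1,\dots,v_{k-1}$ pass in $E$, because they occur in solutions. By Lemma 4, we can assign these variables one at a time, restoring AC each time.

This gives an AC box inside $E$ in which $v_1,\dots,v_k$ have single values, that of $v_k$ being $a$. These values form a partial solution. If $k=n$, it is a solution. Otherwise it is viable at $k+1$, since $E$ lies inside every saved box $E^i$, and repeated use of Lemma 5 extends it to a solution. This proves the claim.

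Now $E=(M_1,\dots,M_n)$, and every value passes in $E$. For each $i$ and $a\in M_i$, compute $A=\operatorname{ac}(E[i\leftarrow a])$. Clearly $M_{ij}(a)\subseteq A_j$. Conversely, let $b\in A_j$. By Lemma 4, we can assign $b$ to $v_j$, and then assign all remaining variables, restoring AC each time. The result is a solution containing $a$ and $b$. Hence $M_{ij}(a)=A_j$.

In all, we apply Corollary 2 at most $3n$ times. ∎

## 7 Median-Closed Constraint Networks

This section removes the factor $h$ from Theorem 5 for an important subclass.

**Definition 5.** A majority operation on $X$ is a *median* if $X$ can be identified with a set of Boolean vectors so that the operation becomes coordinatewise majority. A BCN is *median-closed* if it is closed under a median on each domain.

The operation that maps three vertices of a tree to the meeting point of the paths between them is a median: use one coordinate for each edge. CRC constraints and tree-preserving constraints are closed under operations of this form [13, 14]. The restriction of a median to a closed set is again a median.

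**Lemma 6.** *In a median-closed BCN, let $E$ be a closed AC box on $V$ that contains a solution $t$. Then every AC box $A$ that is convex in $E$ contains a solution.*

*Proof.* Restrict the constraints to $E$. Let $\mathcal G_j$ be the family of convex subsets of $E_j$ that contain $t_j$ and meet $A_j$. By the Helly property, some $g_j\in A_j$ lies in every member of $\mathcal G_j$.

This point is unique. Two such points would differ in some coordinate. The vectors that agree with $t_j$ in that coordinate would then form a member of $\mathcal G_j$ containing only one of the two.

Take a constraint $R_{jk}$ and any $B\in\mathcal G_k$. The set $R_{kj}(B)$ is convex, contains $t_j$ and meets $A_j$. It therefore contains $g_j$, which means that $R_{jk}(g_j)$ meets $B$. The set $R_{jk}(g_j)$ also meets $A_k$. By the Helly property, it contains a point of $A_k$ lying in every member of $\mathcal G_k$. That point is $g_k$. Thus $(g_1,\dots,g_n)$ is a solution. ∎

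**Theorem 7.** *For a median-closed BCN, one can find a solution or detect inconsistency in expected time $O(ed^2\log^2d)$, without knowing the medians.*

*Proof.* Compute $E=\operatorname{ac}(D_1,\dots,D_n)$, and report inconsistency if it does not exist. Build the support structures for $E$ once, and set $A=E$. For each variable $i$ in turn, find a value $a$ that passes in $A$, and replace $A$ by $\operatorname{ac}(A[i\leftarrow a])$. The box $A$ remains convex in $E$. If all variables are assigned, we have a solution. If no value of some variable passes, then $A$ contains no solution, and the network is inconsistent by Lemma 6.

To find a passing value, use budgets $\beta=d,2d,4d,\dots$. For each budget, probe every $a\in A_i$, interrupting a probe once its weight exceeds $\beta$. Keep the first probe that succeeds, and undo each of the others before starting the next. Stop also when all probes have failed.

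A call has weight at most $2d$, so each trial has weight at most $3\beta$. Let $W_i$ be the weight of the probe that is kept. If the last budget exceeds $d$, that probe was interrupted under the previous budget. The last budget is therefore at most $\max(d,2W_i)$, and all trials at $i$ have total weight $O(d(d+W_i))$.

The kept probes are never undone, so (W) gives $\sum_iW_i=O(ed\log d)$. At most one variable is reached at which no value passes. Its probes each have weight $O(ed\log d)$, so its trials have total weight $O(ed^2\log d)$. The whole run thus has weight $O(ed^2\log d)$, and Theorem 4 gives the bound. ∎

The next example shows that Lemma 6 fails for general majority operations. A similar example appears in [5].

**Example 2.** Let $x,y,z$ have domain $\{0,1,*\}$, with the constraint $\{(0,1),(1,0),(*,*)\}$ on each pair. Add a Boolean variable $s$ and forbid $(s,x)=(1,*)$. On three distinct values, let the majority operation return its first argument other than $*$. This operation commutes with exchanging $0$ and $1$, and $\{0,1\}$ is convex, so the network is majority-closed. It has a solution with $s=0$. The value $s=1$ passes, but belongs to no solution.

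## 8 Lower Bounds

This section shows that Boolean matrix multiplication (BMM) limits further improvement. The *combinatorial BMM conjecture* asserts that no combinatorial algorithm, even a randomized one, multiplies two $N\times N$ Boolean matrices in time $O(N^{3-\eta})$ for a fixed $\eta>0$ (see [20]). The word "combinatorial" is informal and excludes algebraic fast matrix multiplication. The reductions themselves are unconditional, and they and all our algorithms are combinatorial.

**Theorem 8.** *Fix $\varepsilon>0$, $1<\gamma\le2$ and $\delta\ge0$. Either of the following would give an $O(N^{3-\eta})$-time algorithm for BMM, for some $\eta>0$.*

1. *An algorithm that computes the minimal network in time $O((ned^2)^{1-\varepsilon})$ for median-closed BCNs with $e=\Theta(n^\gamma)$ and $d=\Theta(n^\delta)$.*
2. *An algorithm that computes an equivalent BCN, decomposable relative to a given ordering of induced width $w$, in time $O((nw^2d^2)^{1-\varepsilon})$ for median-closed BCNs with $d=\Theta(n^\delta)$.*

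*Proof.* Let $P$ and $Q$ be Boolean matrices of sizes $ps\times q$ and $q\times ps$. Index the long dimensions by pairs in $\{1,\dots,p\}\times\{1,\dots,s\}$. Take variables $x_1,\dots,x_p,y_1,\dots,y_p$ with domain $\{*,1,\dots,s\}$, followed by Boolean variables $z_1,\dots,z_q$. The constraints are as follows.

- Between $x_i$ and $z_k$, forbid $(a,0)$ whenever $P[(i,a),k]=1$.
- Between $y_j$ and $z_k$, forbid $(b,1)$ whenever $Q[k,(j,b)]=1$.

Give the large domains the operation of Example 1, which is the median of a star with centre $*$. Give the Boolean domains their majority operation. The argument of that example shows that the network is median-closed. It has $n=2p+q$, $e=2pq$ and $d=s+1$.

Let $\tau$ set $x_i=a$, $y_j=b$, and all other $x$- and $y$-variables to $*$. If $(PQ)[(i,a),(j,b)]=0$, then $\tau$ extends to a solution. If this entry is $1$, no solution has $x_i=a$ and $y_j=b$. So $PQ$ can be read off the minimal network.

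It can be read off any equivalent decomposable network in the same way. Every value used by $\tau$, and every pair other than $(x_i,y_j)=(a,b)$, occurs in a solution and must be allowed. So the remaining pair is allowed exactly when $\tau$ is a partial solution. By decomposability, this holds exactly when $\tau$ extends to a solution.

Now let $s=\lceil p^\delta\rceil$ and $q=\lceil p^{\gamma-1}\rceil$, and pad two given square matrices to size $N=ps$. Then $e=\Theta(n^\gamma)$, $d=\Theta(n^\delta)$ and $ned^2=\Theta(N^2q)$. Split the inner dimension into $\lceil N/q\rceil$ blocks, and apply the construction to each. We may assume $\varepsilon<1$. With the algorithm of item 1, the total time is
$$O\Big(\frac Nq\big((N^2q)^{1-\varepsilon}+N^2\big)\Big)=O\big(N^{3-2\varepsilon}+N^3/q\big).$$
This suffices because $q=N^{\Omega(1)}$. For item 2, take $q=p$. Then $nw^2d^2\le n^3d^2=O(N^2q)$, and the same calculation applies. ∎

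When $e=O(n)$, no conjecture is needed. Theorem 6 then takes expected time $O(n^2d^2\log^2d)$, while the matrices of the minimal network can have $\Theta(n^2d^2)$ entries.

The quadratic dependence on $d$ is unlikely to extend to all languages that PC decides. Networks closed under semilattice operations are decided by AC alone, yet their minimal networks are as hard to compute as matrix products.

**Proposition 1.** *The product of two $N\times N$ Boolean matrices can be read off the minimal network of a BCN that has three variables, has domains of size at most $N+1$, and is closed under a semilattice operation on each domain. The BCN can be built in $O(N^2)$ time.*

*Proof.* Let the matrices be $P$ and $Q$. Give $y$ the domain $\{1,\dots,N\}$ with the operation $\min$. Give $x$ and $z$ the domain $\{\bot,1,\dots,N\}$, where the meet of two distinct values is $\bot$. Let $R_{xy}$ consist of all pairs $(\bot,k)$ and the pairs $(a,k)$ with $P[a,k]=1$. Define $R_{yz}$ symmetrically from $Q$.

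The meet of two pairs of $R_{xy}$ is one of the two if their first entries agree, and begins with $\bot$ otherwise. So $R_{xy}$ is closed under meets, and likewise $R_{yz}$. For $a,b\ne\bot$, we have $(a,b)\in M_{xz}$ if and only if $(PQ)[a,b]=1$. ∎

## 9 Conclusion

The Helly property that makes variable elimination correct on majority-closed networks also removes a factor of $d$ from its cost, without any knowledge of the majority operation. Every binary majority-closed network can be made backtrack-free along an ordering of induced width $w$ in time $O(nw^2d^2)$, and its minimal network can be computed in expected time $O(ned^2\log^2d)$. Under the combinatorial BMM conjecture, no combinatorial algorithm improves either bound by a polynomial factor.

For finding one solution, we reached $ed^2$ up to logarithmic factors on median-closed networks, and on all majority-closed networks with a given ordering of polylogarithmic induced width. We leave open whether this is possible for all majority-closed networks on arbitrary constraint graphs. We have not evaluated the algorithms experimentally.

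## References

1. C. Bessiere, S. Cardon, R. Debruyne, C. Lecoutre. Efficient algorithms for singleton arc consistency. *Constraints* 16 (2011).
2. C. Bessiere, J.-C. Régin, R. H. C. Yap, Y. Zhang. An optimal coarse-grained arc consistency algorithm. *Artificial Intelligence* 165 (2005).
3. H. L. Bodlaender, J. R. Gilbert, H. Hafsteinsson, T. Kloks. Approximating treewidth, pathwidth, frontsize, and shortest elimination tree. *Journal of Algorithms* 18 (1995).
4. H. Chen, V. Dalmau. (Smart) look-ahead arc consistency and the pursuit of CSP tractability. *CP* (2004).
5. H. Chen, V. Dalmau, B. Grußien. Arc consistency and friends. *Journal of Logic and Computation* 23 (2013). arXiv:1104.4993.
6. V. Dalmau, A. Krokhin. Majority constraints have bounded pathwidth duality. *European Journal of Combinatorics* 29 (2008).
7. R. Dechter, J. Pearl. Network-based heuristics for constraint-satisfaction problems. *Artificial Intelligence* 34 (1987).
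8. Y. Deville, O. Barette, P. Van Hentenryck. Constraint satisfaction over connected row-convex constraints. *Artificial Intelligence* 109 (1999).
9. F. F. Dragan, G. Ducoffe, H. M. Guarnera. Fast deterministic algorithms for computing all eccentricities in (hyperbolic) Helly graphs. arXiv:2102.08349 (2021).
10. G. Ducoffe, F. F. Dragan. A story of diameter, radius and Helly property. arXiv:1910.10412 (2019).
11. S. Even, A. Itai, A. Shamir. On the complexity of timetable and multicommodity flow problems. *SIAM Journal on Computing* 5 (1976).
12. T. Feder, M. Y. Vardi. The computational structure of monotone monadic SNP and constraint satisfaction: a study through Datalog and group theory. *SIAM Journal on Computing* 28 (1998).
13. P. Jeavons, D. Cohen, M. C. Cooper. Constraints, consistency and closure. *Artificial Intelligence* 101 (1998).
14. S. Kong, S. Li, Y. Li, Z. Long. On tree-preserving constraints. *Annals of Mathematics and Artificial Intelligence* 81 (2017).
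15. S. Kong, S. Li, M. Sioutis. Exploring directional path-consistency for solving constraint networks. arXiv:1708.05522 (2017).
16. R. Mohr, T. C. Henderson. Arc and path consistency revisited. *Artificial Intelligence* 28 (1986).
17. U. Montanari. Networks of constraints: fundamental properties and applications to picture processing. *Information Sciences* 7 (1974).
18. R. Paige, R. E. Tarjan. Three partition refinement algorithms. *SIAM Journal on Computing* 16 (1987).
19. L. Planken, M. de Weerdt, R. van der Krogt. Computing all-pairs shortest paths by leveraging low treewidth. *Journal of Artificial Intelligence Research* 43 (2012).
20. V. Vassilevska Williams, R. R. Williams. Subcubic equivalences between path, matrix, and triangle problems. *Journal of the ACM* 65 (2018).
21. Y. Zhang, S. Marisetti. Solving connected row convex constraints by variable elimination. *Artificial Intelligence* 173 (2009).
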